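\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\emax}{\epsilon_{\max}}

\begin{document}
\title{A Projection Based Proof of the Recovery Theorem for Least Squares Local Cluster Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A short proof is given that the least squares clustering algorithm of Lai and Shen recovers
its target cluster with high probability. The proof rests on the fact that an orthogonal
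projection does not increase length, and it uses no normal equations, condition numbers or
perturbation theorems. It bounds the misclassified fraction by $O(\kappa\emax^2)$, where
$\emax$ is the largest fraction of a vertex's degree that leaves its cluster and $\kappa$ is
the ratio of the largest degree to the smallest. For clusters with comparable degrees this is
the original rate $O(\emax^2)$. The original statement omits $\kappa$, and an example shows
that it can fail whenever $\kappa\emax^2$ is allowed to grow, however slowly.
\end{abstract}

\section{Introduction}
A cluster in a graph is, roughly, a group of vertices whose edges mostly stay inside the
group. In local cluster extraction one is handed a few seed vertices from a cluster $C_1$ and
asked for the rest of $C_1$, with no obligation to classify the other vertices.

Well-known methods for this task run a diffusion from the seeds, see \cite{ACL} and \cite{ST}.
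Lai and Mckenzie \cite{LM} followed the diffusion with a sparse recovery problem for the graph
Laplacian, and analyzed it under an assumption on the eigenvalues of each cluster. Lai and
Shen \cite{LS} replaced sparse recovery by ordinary least squares. Their main result
\cite[Theorem 3.4]{LS} says that, if the two intermediate sets computed by the algorithm are
suitably placed, then the output $C_1^{\#}$ satisfies $|C_1^{\#}\triangle C_1|=o(|C_1|)$ with
probability $1-o(1)$. The rate $O(\emax^2)$ is given in \cite[Theorem 3.2]{LS}. Their proof
takes five lemmas. It forms the normal equations, estimates a Gram matrix entry by entry to
bound its condition number, bounds the right-hand side from below, and applies a perturbation
theorem for linear systems. The later analyses in \cite{SLL} and \cite{SK} concern variants
which use subspace pursuit, and they take bounds on a restricted isometry constant and on the
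perturbation of the Laplacian as hypotheses. We know of no simpler treatment of the least
squares algorithm than the original one.

The contribution of this paper is a proof of that theorem from two elementary lemmas. If $\bh$
is the error of the least squares solution and $L$ is the Laplacian, then $L\bh$ is an
orthogonal projection of $L\one_{C_1}$. The vector $L\one_{C_1}$ is short because few edges
leave $C_1$, and $L$ cannot shrink $\bh$ by much because $\bh$ vanishes on a fixed share of
every cluster. Hence $\bh$ is short. The whole argument is in Section~\ref{sec:lsq}.

Two statements in \cite{LS} need correction. First, the theorem is false as printed if degrees
in different clusters may differ by an arbitrary factor $\kappa$. We prove it with the rate
$O(\kappa\emax^2)$, and we obtain the printed rate whenever the matrix estimate on which the
original proof relies is true. Second, the inclusion of $C_1$ in the set found by the random
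walk is a hypothesis of the main theorem, but it is also asserted on its own in
\cite[Theorem 3.3]{LS}, and that assertion fails for sparse graphs. As a supplement we prove
the inclusion when the walk is long enough to cover the cluster, with a logarithmic factor to
spare.

Section~\ref{sec:prelim} fixes the notation and the graph model. Section~\ref{sec:main}
recalls the two stages of the algorithm, analyzes each, and combines them into the main
theorem. Section~\ref{sec:examples} shows by examples that neither the factor $\kappa$ nor the
randomness of the model can be left out.

\section{Preliminaries and Models}\label{sec:prelim}
\subsection{Notations and Definitions}
Let $G$ be an undirected graph on $V=[n]$, without loops, with nonnegative adjacency matrix
$A$. The set $V$ is partitioned into clusters $C_1,\dots,C_k$ of sizes
$n_1\le\dots\le n_k$, and the target is $C_1$. The superscript $in$ refers to the subgraph of
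edges within clusters, and $out$ to the subgraph of edges between clusters. We write
$\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A vector indexed by a subset
of $V$ is always extended by zero. The remaining symbols are in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Table of Notations}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$d_i$, $D$ & degree of vertex $i$, diagonal matrix of degrees\\
$L$, $L^{in}$ & $I-D^{-1}A$ and $I-(D^{in})^{-1}A^{in}$\\
$M$ & $L-L^{in}$\\
$\epsilon_i$, $\emax$ & $d_i^{out}/d_i$ and $\max_i\epsilon_i$\\
$\kappa$ & $\max_i d_i/\min_i d_i$\\
$\one_U$ & indicator vector of $U\subset V$\\
$\triangle$ & symmetric difference\\
\hline
\end{tabular}
\end{table}

Since $L^{in}$ is block diagonal and its rows sum to zero, we have $L^{in}\one_{C_1}=0$.

\subsection{Graph Model Assumptions}
Limits are taken as $n_1\to\infty$, and ``with high probability'' means with probability
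$1-o(1)$. All $o(1)$ terms are uniform over vertices.

\begin{assumption}\label{model}
We have $k=O(1)$, and there are numbers $\Delta_1,\dots,\Delta_k\to\infty$ such that:
\begin{itemize}
\item[(I)] with high probability, $d_i=(1+o(1))\Delta_a$ for all $a$ and all $i\in C_a$;
\item[(II)] with high probability, $\emax=o(1)$;
\item[(III)] for each $a$, the weights $A_{ij}$ with $i<j$ in $C_a$ are independent, lie in
$[0,1]$, and have mean $(1+o(1))\Delta_a/n_a$.
\end{itemize}
\end{assumption}

Conditions (I) and (II) are those of \cite[Assumption 1]{LS}. Condition (III) spells out the
randomness behind the words ``almost surely'' in that paper. In the proof of
\cite[Lemma 3.2]{LS} and the remark after it, two vertices of a cluster are joined with
probability $d_id_j/\sum_{l\in C_a}d_l=(1+o(1))\Delta_a/n_a$, and independence is assumed. For
such unweighted graphs $\Delta_a\to\infty$ is automatic, since otherwise a given vertex would
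be isolated in its cluster with probability not tending to zero. The edges between clusters
are arbitrary subject to (I) and (II), and may depend on the edges within clusters. No
assumption is made on eigenvalues or on $\kappa$.

\section{Main Algorithms}\label{sec:main}
The algorithm of \cite{LS} first finds a candidate set $\Omega$ by a random walk, and then
removes the surplus $\Omega\setminus C_1$ by least squares. We begin with the second stage.
Assumption~\ref{model} is in force throughout this section.

\subsection{Least Squares Cluster Pursuit}\label{sec:lsq}

\begin{algorithm}[h]
\caption{\textbf{Least Squares Cluster Pursuit} \cite{LS}}\label{alg:lsq}
\textbf{Input:} $A$, a set $\Omega\subset V$, and constants $\gamma,R\in(0,1)$.
\begin{enumerate}
\item Put $\by=L\one_\Omega$, and give each $i\in\Omega$ the score $\sum_j|L_{ji}|\,|y_j|$.
\item Collect in $T$ the $\gamma|\Omega|$ vertices of lowest score.
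\item Choose $\bx^{\#}$ to minimize $\|L\bx-\by\|$ over vectors $\bx$ supported in
$\Omega\setminus T$.
\end{enumerate}
\textbf{Output:} $C_1^{\#}=\{i\in\Omega: x_i^{\#}\le R\}$.
\end{algorithm}

The theorems of \cite{LS} inherit from Lemma 3.2 of that paper the hypothesis
\begin{equation}\label{H}
T\subset C_1\subset\Omega,\qquad |T|\ge\tfrac34n_1,\qquad
\tfrac54n_1\le|\Omega|\le\lceil\tfrac74n_1\rceil. \tag{H}
\end{equation}
Call a set \emph{small} if it has at most $\lceil 3n_a/4\rceil$ vertices in each $C_a$. Under
\eqref{H} the set $\Omega\setminus T$ is small, since it has at most $n_1/4$ vertices in $C_1$
and at most $\lceil 3n_1/4\rceil$ elsewhere. Our first lemma treats all small sets at once, so
it does not matter that $T$ and $\Omega$ are computed from the graph.

\begin{lemma}\label{lem:lower}
With high probability, $\|L^{in}\bh\|\ge\|\bh\|/60$ for every $\bh$ with small support.
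\end{lemma}

\begin{proof}
As $L^{in}$ is block diagonal and $k=O(1)$, we may work inside one cluster. Write $m=n_a$ and
$\Delta=\Delta_a$, and let $w(U)$ be the total weight of the edges inside $U$. We claim that
with high probability
\begin{equation}\label{eq:density}
w(U)\le\tfrac25\Delta|U|\qquad\text{for all small }U\subset C_a.
\end{equation}
Fix a small $U$ of size $u\ge1$, and put $\tau=\frac25\Delta u$ and $r=1.3u/m$. For large $m$
we have $r\le0.98$ and $\mathbb{E}\,w(U)\le(1+o(1))u^2\Delta/(2m)\le r\tau$. Chernoff's bound
(Markov's inequality for $r^{-w(U)}$) gives $\mathbb{P}(w(U)\ge\tau)\le(re^{1-r})^{\tau}$.
There are at most $(em/u)^u=(1.3e/r)^u$ sets of size $u$. Moreover $re^{1-r}$ is at most $er$,
and at most $\theta:=0.98e^{0.02}<1$. So \eqref{eq:density} fails with probability at most
$\sum_{u\ge1}\big(1.3e^2\,\theta^{2\Delta/5-1}\big)^u=o(1)$.

Now let $\bh$ have small support in $C_a$. The level sets $U_\lambda=\{i:h_i^2>\lambda\}$ are
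small, so
\[
\sum_{i<j}A_{ij}\min(h_i^2,h_j^2)=\int_0^\infty w(U_\lambda)\,d\lambda
\le\tfrac25\Delta\int_0^\infty|U_\lambda|\,d\lambda=\tfrac25\Delta\|\bh\|^2 .
\]
If $|h_i|\ge|h_j|$, then
$2|h_ih_j|\le\frac45h_i^2+\frac54h_j^2=\frac45(h_i^2+h_j^2)+\frac9{20}\min(h_i^2,h_j^2)$.
Summing over the edges of the cluster and using $d_i^{in}=(1+o(1))\Delta$, we get
\[
\sum_{i,j\in C_a}\frac{A_{ij}|h_ih_j|}{d_i^{in}}
\le\Big(\frac45+\frac9{20}\cdot\frac25+o(1)\Big)\|\bh\|^2
=\Big(\frac{49}{50}+o(1)\Big)\|\bh\|^2 .
\]
Thus $\|\bh\|\,\|L^{in}\bh\|\ge\langle\bh,L^{in}\bh\rangle\ge\|\bh\|^2/60$ for large $m$.
\end{proof}

The second lemma compares $L$ with $L^{in}$.

\begin{lemma}\label{lem:M}
With high probability, $\|M\|^2\le6\kappa\emax^2$.
\end{lemma}

\begin{proof}
From $1/d_i^{in}-1/d_i=\epsilon_i/d_i^{in}$ we have
$M_{ij}=\epsilon_iA^{in}_{ij}/d_i^{in}-A^{out}_{ij}/d_i$. The absolute values in row $i$ sum to
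$2\epsilon_i$. Those in a column sum to at most $(1+o(1))\emax+\kappa\emax\le3\kappa\emax$. By
the Cauchy--Schwarz inequality, $\|M\|^2$ is at most the largest row sum times the largest
column sum.
\end{proof}

We can now bound both the error of the solution and the number of misclassified vertices. The
two parts below correspond to Theorems 3.1 and 3.2 of \cite{LS}.

\begin{theorem}\label{thm:lsq}
Let $\bx^*=\one_{\Omega\setminus C_1}$ and $\rho=\min(R,1-R)$. With high probability the
following hold for all $T,\Omega$ satisfying \eqref{H}.
\begin{itemize}
\item[(i)] If $\|M\|\le1/120$, then
$\|\bx^{\#}-\bx^*\|\le120\|M\|\sqrt{n_1}\le240\|M\|\,\|\bx^*\|$.
\item[(ii)] Whatever the size of $\|M\|$, we have
$|C_1^{\#}\triangle C_1|\le(120/\rho)^2\|M\|^2\,n_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\bh=\bx^{\#}-\bx^*$, and let $\Pi$ be the orthogonal projection onto the span of the
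columns of $L$ indexed by $\Omega\setminus T$. Then $L\bx^{\#}=\Pi\by$ by the definition of
$\bx^{\#}$, and $L\bx^*=\Pi L\bx^*$ because $\bx^*$ is supported in $\Omega\setminus T$.
Subtracting,
\begin{equation}\label{eq:proj}
L\bh=\Pi L(\one_\Omega-\bx^*)=\Pi L\one_{C_1}=\Pi M\one_{C_1}.
\end{equation}
Suppose $\|M\|\le1/120$. Since $\bh$ has small support, Lemma~\ref{lem:lower} and
\eqref{eq:proj} give
\[
\tfrac1{60}\|\bh\|\le\|L^{in}\bh\|\le\|L\bh\|+\|M\bh\|\le\|M\|\sqrt{n_1}+\tfrac1{120}\|\bh\| .
\]
This proves (i), as $\|\bx^*\|^2\ge n_1/4$.

A vertex $i\in C_1^{\#}\triangle C_1$ has either $x_i^*=0$ and $x_i^{\#}>R$, or $x_i^*=1$ and
$x_i^{\#}\le R$. In both cases $|h_i|\ge\rho$, so there are at most $\|\bh\|^2/\rho^2$ such
vertices, and (ii) follows from (i). If instead $\|M\|>1/120$, then (ii) is trivial, because
$|C_1^{\#}\triangle C_1|\le|\Omega|\le2n_1$ and $\rho\le1/2$.
\end{proof}

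\begin{remark}
The tools above are classical. Inequality \eqref{eq:density} is the usual first moment proof
that random graphs expand, see \cite{HLW}. Integration over level sets comes from the discrete
Cheeger inequality \cite{Dodziuk}. The second half of Lemma~\ref{lem:lower} is a weighted form
of Hayes's bound $2\sqrt{q(\Delta-q)}$ on the spectral radius of a graph of maximum degree
$\Delta$ having an orientation with indegrees at most $q\le\Delta/2$, see \cite{Hayes} and
\cite[Theorem 1.1]{DM}. The splitting $L=L^{in}+M$ and the final counting step are in \cite{LM}
and \cite{LS}, and the entries of $M$ are computed in \cite[Lemma 3.3]{LS}.
\end{remark}

\begin{remark}\label{rem:M}
That lemma states $\|M\|\le2\emax$, with no $\kappa$. Its proof identifies $\|M\|$ with the
spectral radius of $M$, which is not valid because $M$ is not symmetric. In
Section~\ref{sec:degrees} we have $\emax\to0$ and $\|M\|\to\infty$.
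\end{remark}

\subsection{Random Walk Threshold}\label{sec:walk}
The set $\Omega$ is produced by Algorithm~\ref{alg:rw}. A reader who grants \eqref{H}, as the
main theorem of \cite{LS} does, may go directly to Section~\ref{sec:local}. Here we show that
the inclusion $C_1\subset\Omega$ can often be proved instead of assumed.

\begin{algorithm}[h]
\caption{\textbf{Random Walk Threshold} \cite{LM,LS}}\label{alg:rw}
\textbf{Input:} $A$, a nonempty seed set $\Gamma\subset C_1$, a size estimate $\hat n_1$, a
depth $t\ge1$, and $\delta\in(0,1)$.
\begin{enumerate}
\item Put $\bv=(AD^{-1})^tD\one_\Gamma$.
\item Select the $(1+\delta)\hat n_1$ vertices at which $\bv$ is largest.
\end{enumerate}
\textbf{Output:} the set $\Omega$ of selected vertices and seeds.
\end{algorithm}

We use Janson's inequality \cite[Theorem 2.14]{JLR} in the following form. Given a family of
edge sets, let $X$ count those present in the random graph $G(N,p)$, and let
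$\mu=\mathbb{E}X$. Let $\Lambda$ be the expected number of ordered pairs of present members,
equal or not, which share an edge. Then
$\mathbb{P}(X\le\mu/2)\le\exp(-\mu^2/(8\Lambda))$. Path counts of the kind below go back to
Spencer \cite{Spencer}, and the bound on the escaping mass is standard, see \cite{ST} and
\cite{LS}.

\begin{theorem}\label{thm:walk}
Suppose that $t$ is fixed, that the edges inside $C_1$ are unweighted, and that
$\Delta_1^t/(n_1\log n_1)\to\infty$. Then with high probability every output $\Omega$ of
Algorithm~\ref{alg:rw} with $|\Omega|\ge5n_1/4$ contains $C_1$.
\end{theorem}

\begin{proof}
By (III), the graph on $C_1$ can be coupled to contain $G(n_1,p)$ with $p=\Delta_1/(2n_1)$.
Fix distinct $s,i\in C_1$ and $t-1$ disjoint subsets of $C_1\setminus\{s,i\}$ of size
$m=\lfloor n_1/t\rfloor$. Let $X$ count the paths of length $t$ from $s$ to $i$ in $G(n_1,p)$
which visit these subsets in order. Then $\mu=m^{t-1}p^t$ has order $\Delta_1^t/n_1$.
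Prescribing $r<t$ edges of such a path fixes at least $r$ of its interior vertices, so
\[
\frac{\Lambda}{\mu^2}\le\frac1\mu+\sum_{r=1}^{t-1}\binom tr(mp)^{-r}=o\Big(\frac1{\log n_1}\Big),
\]
where we used that $mp$ has order $\Delta_1\ge n_1^{1/t}$. By Janson's inequality and a union
bound, with high probability $X>\mu/2$ for all pairs $s,i$. The walk follows each such path
with probability at least $(2\Delta_1)^{-t}$. Hence $v_i\ge c\|\bv\|_1/n_1$ for all
$i\in C_1\setminus\Gamma$, where $c>0$ depends only on $t$.

Each step moves at most a fraction $\emax$ of the mass out of $C_1$, so the final mass outside
$C_1$ is at most $t\emax\|\bv\|_1$. At least $n_1/4$ selected vertices lie outside $C_1$, and
so one of them has $v_j\le4t\emax\|\bv\|_1/n_1$. Once $4t\emax<c$, every vertex of
$C_1\setminus\Gamma$ outranks $j$ and is therefore selected.
\end{proof}

\begin{remark}
Some lower bound on $\Delta_1^t$ is needed, although \cite[Theorem 3.3]{LS} has none. Take an
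unweighted block model with three equal clusters, equal expected degrees,
$\Delta_1^t=o(n_1)$ and $|\Gamma|=O(1)$. Then $\bv$ has only $o(n_1)$ nonzero entries. Almost
all of $\Omega$ is decided by ties, and $\Omega$ may miss almost all of $C_1$.
\end{remark}

\subsection{Local Cluster Extraction}\label{sec:local}
Least Squares Clustering (LSC) with $MaxIter=1$, which is the case analyzed in \cite{LS}, runs
Algorithm~\ref{alg:rw} and passes its output to Algorithm~\ref{alg:lsq}. We arrive at the main
theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{model} holds and that the sets $T,\Omega$ computed by LSC satisfy
\eqref{H} with high probability. Then with high probability
\[
\frac{|C_1^{\#}\triangle C_1|}{|C_1|}=O(\|M\|^2)=O(\kappa\emax^2),
\]
with constants depending only on $R$. In particular, if $\kappa=O(1)$, or more generally if
$\kappa\emax^2=o(1)$ or $\|M\|=o(1)$, then
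\[
\mathbb{P}\Big(\frac{|C_1^{\#}\triangle C_1|}{|C_1|}\le o(1)\Big)=1-o(1).
\]
Under the hypotheses of Theorem~\ref{thm:walk}, the inclusion $C_1\subset\Omega$ may be deleted
from \eqref{H}.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:lsq}(ii) with Lemma~\ref{lem:M}. The last sentence follows from
Theorem~\ref{thm:walk}.
\end{proof}

\begin{remark}
The rate $O(\emax^2)$ of \cite{LS} thus holds whenever $\|M\|=O(\emax)$, which is the estimate
used there. It holds in particular for $\kappa=O(1)$, with no restriction on the ratios
$n_a/n_1$. In the symmetric stochastic block model, and under the degree assumptions of
\cite{LM}, one has $\kappa=1+o(1)$.
\end{remark}

\section{Examples}\label{sec:examples}
Both graphs below are unweighted, have two connected clusters, and satisfy (I), (II) and
\eqref{H}. In both, a fixed fraction of $|C_1|$ is misclassified. The set $\Omega$ is in each
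case an output of Algorithm~\ref{alg:rw} for a suitable breaking of ties: take $t=1$,
$\delta=1/2$, $\hat n_1=n_1$, and one seed with no neighbor outside $C_1$. We take
$\gamma=1/2$, and $m\to\infty$ through multiples of $4$.

\subsection{Clusters with Very Different Degrees}\label{sec:degrees}
Choose $d$ with $d/\log m\to\infty$ and $d^3=o(m)$. Let $C_1$ be a complete graph on $m$
vertices and let $C_2$ be $G(m^2,d/m^2)$, so that (III) holds. With high probability $C_2$ is
connected and all its degrees are $(1+o(1))d$. Choose $T\subset C_1$ of size $3m/4$, choose an
independent set $B\subset C_2$ of size $m/2$ greedily, and put $\Omega=C_1\cup B$. Join each
$i\in C_1\setminus T$ to $b=\lceil m/d\rceil$ vertices of $C_2$, using no vertex twice and
avoiding $B$ and its neighbors. There is room because $mb+md=o(m^2)$. Now (I) and (II) hold,
$\emax\sim1/d$, and $\kappa\emax^2\sim m/d^3$, which may tend to infinity as slowly as we like.

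The vector $\by$ equals $0$ on $T$, equals $\eta=b/(m-1+b)$ on $C_1\setminus T$, and equals $1$
on $B$. The scores are therefore at most $\eta/4$ on $T$ and at least $\eta$ on
$\Omega\setminus T$, so Algorithm~\ref{alg:lsq} does choose $T$.

Put $\bz=\one_\Omega-\bx^{\#}$. Comparing $\bx^{\#}$ with $\one_{\Omega\setminus T}$ gives
$\|L\bz\|^2\le\|L\one_T\|^2\le m$. At each of the $b$ vertices $j\in C_2$ joined to $i$ we have
$(L\bz)_j=-z_i/d_j$. Hence
\[
\sum_{i\in C_1\setminus T}z_i^2\le(1+o(1))\frac{md^2}{b}=O(d^3)=o(m).
\]
A vertex is kept only if $z_i\ge1-R$. So all but $o(m)$ vertices of $C_1\setminus T$ are
discarded, and $|C_1^{\#}\triangle C_1|/|C_1|\ge1/4-o(1)$. Also, the column of $M$ indexed by
any $i\in C_1\setminus T$ has norm at least $(1-o(1))\sqrt b/d\to\infty$, as claimed in
Remark~\ref{rem:M}.

\subsection{Clusters without Randomness}
This example has $\kappa\le3$ and violates only (III). Let $C_1$ be a complete graph on $2m$
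vertices, and let $C_2$ consist of three complete graphs on $m$ vertices, linked in a row by
two edges. Let $B$ be the first of the three, and let $u\in B$ be the endpoint of its linking
edge. Choose $T\subset C_1$ of size $3m/2$, add a matching from $B\setminus\{u\}$ into $T$, and
put $\Omega=C_1\cup B$. Then $\emax=1/m$.

The vector $\by$ is nonzero only at the two ends of that linking edge. So all scores on $C_1$
vanish, which makes $T$ a valid choice, and $\|L\bx^{\#}\|\le\|\by\|\le2/m$. Every vertex of
$\Omega\setminus T$ other than $u$ has a neighbor in $T$, where $\bx^{\#}$ is zero, and $u$ has
a neighbor in $B$. It follows that
\[
\|\bx^{\#}\|^2\le3\sum_{i<j}A_{ij}(x_i^{\#}-x_j^{\#})^2
=3\langle D\bx^{\#},L\bx^{\#}\rangle\le12\|\bx^{\#}\| .
\]
Only $O(1)$ vertices of $\Omega$ are discarded, and
$|C_1^{\#}\triangle C_1|/|C_1|\to1/2$.

\begin{thebibliography}{99}
\bibitem{ACL} R. Andersen, F. Chung and K. Lang, Local graph partitioning using PageRank
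vectors, \emph{Proc. FOCS} (2006).

\bibitem{Dodziuk} J. Dodziuk, Difference equations, isoperimetric inequality and transience of
certain random walks, \emph{Trans. Amer. Math. Soc.} 284 (1984), 787--794.

\bibitem{DM} Z. Dvo\v{r}\'ak and B. Mohar, Spectral radius of finite and infinite planar graphs
and of graphs of bounded genus, arXiv:0907.1591.

\bibitem{Hayes} T. P. Hayes, A simple condition implying rapid mixing of single-site dynamics
on spin systems, \emph{Proc. FOCS} (2006).

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications,
\emph{Bull. Amer. Math. Soc.} 43 (2006), 439--561.

\bibitem{JLR} S. Janson, T. {\L}uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{LM} M.-J. Lai and D. Mckenzie, Compressive sensing for cut improvement and local
clustering, \emph{SIAM J. Math. Data Sci.} 2 (2020); arXiv:1808.05780.

\bibitem{LS} M.-J. Lai and Z. Shen, A compressed sensing based least squares approach to
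semi-supervised local cluster extraction, arXiv:2202.02904 (2022).

\bibitem{SK} Z. Shen and S. H. Kang, Advancing local clustering on graphs via compressive
sensing: semi-supervised and unsupervised methods, \emph{Proc. TAG-DS 2025}, PMLR 321 (2026),
126--146.

\bibitem{SLL} Z. Shen, M.-J. Lai and S. Li, Graph-based semi-supervised local clustering with
few labeled nodes, \emph{Proc. IJCAI} (2023), 4190--4198.

\bibitem{Spencer} J. Spencer, Counting extensions, \emph{J. Combin. Theory Ser. A} 55 (1990),
247--255.

\bibitem{ST} D. A. Spielman and S.-H. Teng, A local clustering algorithm for massive graphs and
its application to nearly linear time graph partitioning, \emph{SIAM J. Comput.} 42 (2013),
1--26.
\end{thebibliography}
\end{document}
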